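# Robust Shape-Independent Stability of Large Scale Switched T-S Systems: The Threshold of Three Premise Variables

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper deals with disturbance-free interconnected switched Takagi-Sugeno (T-S) systems under decentralized non-PDC static output feedback and arbitrary switching. Each membership function is a fixed function of a few premise variables, taken linear in the local state. We ask whether this restriction alone can make the closed loop more stable than its relaxation, in which the fuzzy weights vary freely in time. Suppose that every mode of every subsystem has at least three independent premise variables. Then the solutions are bounded for all smooth memberships, robustly in the plant matrices, if and only if the relaxation is exponentially stable. Under non-resonance and nonsingularity assumptions, the worst-case exponential rates also coincide. Three cannot be replaced by two. An explicit network of planar subsystems, the first of which does not switch, yields an open set of plants that are globally exponentially stable for all continuous memberships although their relaxations diverge. The proof rests on the sign of a self-crossing of the premise curve.**

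## I. INTRODUCTION

Large scale nonlinear plants with several operating modes can be described as networks of switched T-S subsystems. Jabri, Belkhiat, Guelton and Manamanni [1] proposed LMI conditions for their decentralized static output feedback control. As is usual in the non-quadratic framework [2], these conditions assume bounds on the time derivatives of the membership functions. Such bounds can generally be guaranteed only locally [3].

Without them, one may treat the fuzzy weights as arbitrary functions of time and apply the theory of linear differential inclusions [4]. However, this relaxation forgets a feature of the model in [1]: the weights of a subsystem depend only on its own premise variables. Whenever these return to an earlier value, the weights must do the same, whatever the state of the other subsystems. Hence, it is natural to ask how many premise variables a subsystem can have before this constraint becomes worthless.

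For functions of one variable, the constraint is known to help. The Popov criterion [5] and line-integral Lyapunov functions [6] exploit it. In the converse direction, the asymptotically necessary and sufficient conditions of [7], [8] are exact relative to a chosen Lyapunov structure. Converse theorems for norm or sector bounds allow complex perturbations [9], or operators that need not be static or time-invariant [10]. To the best of our knowledge, the question has not been considered for real static memberships of several local variables.

The contribution of this paper is to show that the threshold is three. With at least three independent linear premise variables in every mode, the relaxation is exact for robust stability (Corollary 1). It is also exact for exponential rates under two nondegeneracy assumptions (Theorem 1). With two, it can underestimate the stability margin by an arbitrarily large factor on an open set of plants (Theorem 2).

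Some of the tools have classical origins. Reading a static nonlinearity off a trajectory is familiar from counterexamples to the Kalman conjecture [11]. Our perturbation argument combines nonsingular controls [12], the ad-condition of [13] and general position [14]. Sign constraints on planar projections occur for monotone cyclic systems [15], and plane topology has recently been applied to three-dimensional switched systems [16].

Section II states the problem. Section III establishes the exactness results. Section IV treats the planar example, and Section V concludes.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Consider the model of [1] without disturbances. When subsystem $i\in\{1,\dots,n\}$ is in mode $j\in\{1,\dots,m_i\}$, it obeys

$$\dot x_i=\sum_{s=1}^{r_{ij}}h_{ijs}(z_{ij})\Big[A_{ijs}x_i+B_{ijs}u_i+\sum_{\alpha\ne i}F_{i\alpha js}x_\alpha\Big],\qquad y_i=\sum_{s=1}^{r_{ij}}h_{ijs}(z_{ij})C_{ijs}x_i, \tag{1}$$

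with $r_{ij}\ge2$. It is controlled by the non-PDC law

$$u_i=\Big(\sum_s h_{ijs}K_{ijs}\Big)\Big(\sum_s h_{ijs}X_{ijs}\Big)^{-1}y_i,\qquad X_{ijs}=X_{ijs}^T>0. \tag{2}$$

Let $x\in\mathbb R^d$ be the global state and write $k=(i,j)$. The premise vector is $z_k=Z_kx\in\mathbb R^{q_k}$, where $Z_k$ has full row rank and acts only on $x_i$. The membership vector $h_k$ is a continuous map from $\mathbb R^{q_k}$ to the unit simplex $\Delta_k\subset\mathbb R^{r_k}$. It need not be a product of one-variable fuzzy sets. The switching law $\sigma(t)=(j_1(t),\dots,j_n(t))$ is any piecewise constant function.

**Notations**: We set $\Theta=\prod_k\Delta_k$. Its relative interior is $\Theta^\circ$, and $U$ is the vector space parallel to it. The spectral radius is denoted by $\mathrm r(\cdot)$, and "smooth" means $C^\infty$. The matrices $B,C,K,X,Z$ and a directed interconnection graph are fixed. A *plant* is a list of matrices $A_{ijs},F_{i\alpha js}$, where $F_{i\alpha js}=0$ unless $\alpha\to i$ is an edge. Plants form a vector space $\mathcal V$.

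Substituting (2) into (1) gives the closed loop

$$\dot x=\mathcal A_{\sigma(t)}\big((h_k(Z_kx))_k\big)\,x, \tag{3}$$

where each $\mathcal A_\sigma$ is analytic near $\Theta$. Its *relaxation* is

$$\dot x=\mathcal A_{\sigma(t)}(\theta(t))\,x,\qquad \theta(t)\in\Theta\ \text{measurable}. \tag{4}$$

Let $\Phi(t,t')$ be the transition matrix of (4) for a signal $(\sigma,\theta)$. The exponent of the relaxation is

$$\Lambda=\lim_{t\to\infty}\frac1t\ln\sup_{\sigma,\theta}\|\Phi(t,0)\|=\inf_{t>0}\frac1t\ln\sup_{\sigma,\theta}\|\Phi(t,0)\|. \tag{5}$$

Let $\Lambda_h$ be the infimum of the $\gamma$ for which a bound $|x(t)|\le ce^{\gamma t}|x(0)|$ holds, with one constant $c$, for all switching laws and all solutions of (3). Clearly $\Lambda_h\le\Lambda$.

**Definition 1**: The closed loop is *robustly shape-independently stable* if, for all plants in a neighbourhood of the given one, all smooth memberships and all switching laws, every solution of (3) is bounded on $[0,\infty)$.

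**Problem 1**: Determine how many premise variables are needed for Definition 1 to force $\Lambda<0$, and for the equality $\sup_h\Lambda_h=\Lambda$ to hold.

**Definition 2**: A pair $(A,B)$ of real $d\times d$ matrices is *non-resonant* if $A$ has simple eigenvalues $\lambda_a$, the differences $\lambda_a-\lambda_b$ ($a\ne b$) are pairwise distinct, and $B$ has no zero entry in an eigenbasis of $A$.

**Assumption 1**: For each $\sigma$, the pair $(\mathcal A_\sigma(\theta),D\mathcal A_\sigma(\theta)v)$ is non-resonant for some $\theta\in\Theta$ and $v\in U$.

**Assumption 2**: For all $\sigma,\sigma'$, $\theta\in\Theta$ and $a\in[0,1]$, the matrix $(1-a)\mathcal A_\sigma(\theta)+a\mathcal A_{\sigma'}(\theta)$ is nonsingular.

Three lemmas will be needed.

*Lemma 1* (Berger-Wang [17]): For products of matrices $M_1,M_2,\dots$ taken from a bounded set,
$$\lim_{N\to\infty}\ \big(\sup\|M_N\cdots M_1\|\big)^{1/N}=\sup_N\ \big(\sup\mathrm r(M_N\cdots M_1)\big)^{1/N}.$$

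Apply this to the matrices $\Phi(1,0)$ and approximate $\theta$ in $L^1$. It follows that $\gamma<\Lambda$ if and only if $\mathrm r(\Phi(T,0))>e^{\gamma T}$ for some $T>0$ and some piecewise constant signal. Together with (5), this shows that $\Lambda$ is continuous on $\mathcal V$.

*Lemma 2* (parametric transversality [14, Ch. 3]): Let $\mu_0$ be a point of a smooth manifold and let $Q\subset\mathbb R^l$ be compact. Let $G(\mu,\tau)\in\mathbb R^q$ be smooth near $\{\mu_0\}\times Q$, with $\partial_\mu G(\mu_0,\tau)$ onto for all $\tau\in Q$. Then, for almost every $\mu$ near $\mu_0$, $\partial_\tau G(\mu,\tau)$ is onto at every zero $\tau\in Q$ of $G(\mu,\cdot)$. In particular, there is no such zero if $l<q$.

*Lemma 3*:

(a) Non-resonance is the nonvanishing of a polynomial in the entries of $A$ and $B$.

(b) If $(A,B)$ is non-resonant, and the row $p$ and the column $x$ are nonzero, then $pe^{-tA}Be^{tA}x$ vanishes identically on no interval.

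(c) If the graph is strongly connected, Assumption 1 holds outside a proper algebraic subset of $\mathcal V$.

**Proof**: (a) Put $\Pi_a=\prod_{c\ne a}(A-\lambda_cI)$ and consider
$$\prod(\lambda_a-\lambda_b-\lambda_{a'}+\lambda_{b'})\cdot\prod_{a,b}\mathrm{tr}(\Pi_aB\Pi_bB).$$
The first product runs over $(a,b)\ne(a',b')$ with $a\ne b$ and $a'\ne b'$. The expression is symmetric in the eigenvalues, hence polynomial in the entries. The first product is nonzero exactly under the eigenvalue conditions. In that case each trace is a nonzero multiple of $B_{ab}B_{ba}$, in eigencoordinates.

(b) The function equals $\sum_{a,b}p_aB_{ab}x_be^{(\lambda_b-\lambda_a)t}$. If it vanishes on an interval, then $p_ax_b=0$ for all $a\ne b$. Thus $p$ and $x$ are supported on one common index $a$, and the function is the nonzero constant $p_aB_{aa}x_a$. This is a contradiction.

(c) Fix $\sigma$. In every simplex, let $\theta$ be the first vertex and $\theta+v$ the second. As the plant varies, $(\mathcal A_\sigma(\theta),D\mathcal A_\sigma(\theta)v)$ ranges affinely over all pairs having the block pattern of the graph. It therefore suffices to find one non-resonant pair with this pattern.

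The eigenvalue conditions hold at $\mathrm{diag}(2,4,\dots,2^d)$, hence for generic $A$. The pattern has a free diagonal and a strongly connected graph. By the structural controllability theorem [18], $(A,e_1)$ and $(A^T,e_1)$ are therefore controllable for generic $A$. All left and right eigenvectors then have a nonzero first entry, so $B=e_1e_1^T$ works. ∎

## III. EXACTNESS OF THE TIME-VARYING RELAXATION

This section shows that nearly worst-case trajectories of (4) can be produced by fixed local memberships.

***Theorem 1***: Let Assumptions 1 and 2 hold, together with one of the following conditions:

(i) $q_k\ge3$ for all $k$;

(ii) $q_k\ge2$ and $Z_k\mathcal A_\sigma(\theta)$ does not depend on $\theta$, for all $k$ and $\sigma$.

Then, for every $\gamma<\Lambda$, there are smooth memberships with bounded derivatives of every order such that $\Lambda_h>\gamma$. Hence $\sup_h\Lambda_h=\Lambda$. If $0\le\gamma<\Lambda$, they can be chosen so that (3), under a periodic switching law, has a solution with $e^{-\gamma t}|x(t)|\to\infty$.

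**Proof**: The proof has six steps. We construct a self-similar trajectory of (4), put its premise curves in general position, and read the memberships off these curves.

***Step 1** (Regular signals)*: Fix $\theta^\circ\in\Theta^\circ$. A $T$-periodic signal is *admissible* if there is a finite grid of $[0,T]$, repeated periodically, such that on each piece $(t_l,t_{l+1})$ the mode is constant and

$$\theta(t)=\theta^\circ+\beta(t)\pi_l(t)\in\Theta^\circ,\qquad \beta(t)=\exp\frac{-\varepsilon}{(t-t_l)(t_{l+1}-t)}. \tag{6}$$

Here $\varepsilon>0$ and $\pi_l$ is a $U$-valued polynomial. Thus $\theta$ is smooth, it is analytic inside the pieces, and all its derivatives vanish at the grid points. Let $\mathcal P$ be the space of $T$-periodic functions that equal $\beta$ times a $U$-valued polynomial on each piece.

A signal is *regular* if, on every piece and for all nonzero $p$ and $x$, the linear form
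$$v\mapsto p\,\Phi(t_l,t)\,[D\mathcal A_\sigma(\theta(t))v]\,\Phi(t,t_l)\,x$$
has nonzero $L^2$ norm as a function of $t$. By compactness of the unit spheres, regularity survives $L^1$-small changes of $\theta$ within $\Theta$.

By Lemma 1, some piecewise constant signal satisfies $\mathrm r(\Phi(T_0,0))>e^{\gamma T_0}$. By Lemma 3(a) and analyticity, the points $\theta$ allowed in Assumption 1 are dense. We may therefore suppose that the values $\theta^l$ of the signal are such points and lie in $\Theta^\circ$. The signal is then regular by Lemma 3(b).

Take $\pi_l=\theta^l-\theta^\circ$ in (6). As $\varepsilon\to0$, this admissible signal converges in $L^1$ to the piecewise constant one. For a small fixed $\varepsilon$, it is therefore regular, and $\Psi=\Phi(T_0,0)$ satisfies $\rho_0:=\mathrm r(\Psi)>e^{\gamma T_0}$.

***Step 2** (Controllability)*: Let $x$ be a nonzero solution for a regular admissible signal of period $T$. A variation $w$ of $\theta$ produces a variation $\zeta$ of $x$ with

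$$\dot\zeta=\mathcal A_\sigma(\theta)\zeta+[D\mathcal A_\sigma(\theta)w]\,x. \tag{7}$$

The increment of $\Phi(0,t)\zeta(t)$ across an interval $I$ is
$$J_I(w)=\int_I\Phi(0,t)[D\mathcal A_\sigma(\theta)w]\,x\,dt.$$
Let $I_1,\dots,I_N$ be nondegenerate intervals with disjoint interiors, contained in an interval of length $T$. Let $t_*$ be any instant. We claim that

$$(J_{I_1},\dots,J_{I_N})\ \text{ maps }\ \{w\in\mathcal P:w(t_*)=0\}\ \text{ onto }\ \mathbb R^{dN}. \tag{8}$$

Indeed, this space of functions is dense in $L^2$ over a period, by the Weierstrass theorem and because $\beta>0$ almost everywhere. If $(p_1,\dots,p_N)$ annihilates its image, then $p_a\Phi(0,t)[D\mathcal A_\sigma(\theta(t))v]x(t)=0$ almost everywhere on $I_a$, for all $v\in U$. By analyticity this holds on a whole piece, so regularity gives $p_a=0$. The same argument applies with smooth functions supported inside the $I_a$ in place of the space in (8).

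***Step 3** (Closing the trajectory)*: A *cycle* is a regular admissible signal of period $T$, together with a nonzero solution of (4) on $\mathbb R$ such that

$$x(t+T)=\rho\,x(t),\qquad \rho>e^{\gamma T},\qquad \rho\ne1. \tag{9}$$

Let $b\ne0$ be the real part of an eigenvector of $\Psi$ whose eigenvalue has modulus $\rho_0$. Along a subsequence, $\rho_0^{-N}\Psi^Nb\to b$. Choose $\rho_N\in\{\rho_0^N,(1+1/N)\rho_0^N\}$ different from $1$. Then $b_N=\Psi^Nb/\rho_N\to b$ along that subsequence.

By (8) and the implicit function theorem, for large $N$ in the subsequence a small perturbation in $\mathcal P$ steers $b_N$ to $\Psi b$ in time $T_0$. After $N-1$ further unperturbed periods, the state is $\Psi^Nb=\rho_Nb_N$. Repeating this signal gives a cycle with $T=NT_0$ and $\rho=\rho_N$. From now on, $\sigma$, $T$, $\rho$ and the grid are fixed.

***Step 4** (General position)*: Let $W\subset\mathcal P$ be a finite-dimensional subspace on which $J_{[0,T]}$ is onto. The pairs $\mu=(w,x_0)\in W\times\mathbb R^d$ satisfying $\Phi_{\theta+w}(T,0)x_0=\rho x_0$ form a smooth manifold of cycles near $\mu_0=(0,x(0))$. Its tangent vectors are the solutions $(w,\zeta)$ of (7) with $w\in W$ and $\zeta(t+T)=\rho\zeta(t)$.

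Let $t'<t<t'+T$. Applying (8) to $[t',t]$ and $[t,t'+T]$ shows that, for $W$ large enough,

$$\text{the tangent vectors with }w(t)=0\text{ realize all values of }(\zeta(t'),\zeta(t)). \tag{10}$$

We apply Lemma 2 twice. Each time, the compact set of parameters $\tau$ is cut along the grid. On each part, the map extends smoothly by prolonging the active modes. Surjectivity of $\partial_\mu G$ is an open condition in $\tau$, so one finite-dimensional $W$ serves all $\tau$ and all $k$.

First, consider the maps
$$Z_kx(t),\qquad Z_k\mathcal A_\sigma(\theta(t))x(t),\qquad Z_k\big[(1-a)\mathcal A_{\sigma(t_l^-)}(\theta^\circ)+a\mathcal A_{\sigma(t_l^+)}(\theta^\circ)\big]x(t_l),$$
whose parameter is $t\in[0,T]$ or $a\in[0,1]$. Their derivatives in $\mu$ are onto, by (10) and Assumption 2. Since $1<q_k$, we may pass to a nearby cycle for which

$$z_k(t)\ne0\quad\text{and}\quad 0\notin[\dot z_k(t^-),\dot z_k(t^+)]\qquad\text{for all }t,k, \tag{11}$$

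where the brackets denote a segment.

By (11), every instant has a neighbourhood on which $p\dot z_k\ge1$ for some row $p$. Moreover, $\rho^{-t/T}|z_k(t)|$ is continuous, positive and periodic. By compactness, and since $\rho\ne1$, there are $0<\delta<L$ such that

$$z_k(t)\ne z_k(t')\quad\text{if}\quad 0<t-t'\le\delta\ \text{ or }\ t-t'\ge L. \tag{12}$$

The same argument gives (11) and (12), with common $\delta$ and $L$, for all curves that obey the scaling (9) and are uniformly close to $z_k$ on $[0,T]$, together with their one-sided derivatives.

Second, around the new cycle, consider
$$G=z_k(t)-z_k(t')\qquad\text{on}\qquad Q=\{0\le t'\le T,\ \delta\le t-t'\le L\}.$$
If $t-t'\notin T\mathbb Z$, then $\partial_\mu G$ is onto by (9) and (10). If $t-t'=mT$, the variation of $G$ is $(\rho^m-1)Z_k\zeta(t')$, which is onto as well. Apply Lemma 2 to $G$ and to its restrictions to the grid lines. This gives a cycle satisfying (11) and (12) with the following properties:

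- if $q_k\ge3$, the curve $z_k$ is injective on $\mathbb R$;
- if $q_k=2$, the map $G$ has finitely many zeros in $Q$, all nondegenerate and off the grid lines.

***Step 5** (Crossings, in case (ii) only)*: Let $\mathcal T$ be the set of instants at which some $z_k$ passes through a multiple point. It is discrete and $T$-periodic, and we may suppose that it is nonempty. Between any two consecutive instants of $\mathcal T$, choose periodically a compact interval $I_a$ that contains no grid point and no point of $\mathcal T$.

Replace $\theta$ by $\theta^\circ+\chi_\nu(\theta-\theta^\circ)$. Here $\chi_\nu$ is a smooth periodic cutoff with values in $[0,1]$, equal to $0$ within distance $\nu$ of $\mathcal T$ and to $1$ beyond distance $2\nu$. For small $\nu$, this change avoids the $I_a$ and is $O(\nu)$ in $L^1$ over a period.

By Step 2 and the implicit function theorem, we can add smooth periodic corrections, supported in the $I_a$ and tending to zero with $\nu$, that keep the state unchanged at every instant of $\mathcal T$. The new solution satisfies (9). It converges to the old one, locally uniformly, as $\nu\to0$.

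By (ii), the derivatives $\dot z_k$ converge as well, so (11) and (12) persist. Each nondegenerate zero of $G$ is still a zero and is still locally unique. For small $\nu$, no other zero appears. The multiple points are thus unchanged, and now $\theta=\theta^\circ$ near all the corresponding instants. The signal $\theta$ remains smooth, with all derivatives zero at the grid points.

***Step 6** (Construction of the memberships)*: Fix $k$. By (9) and (11), the map $z_k:\mathbb R\to\mathbb R^{q_k}\setminus\{0\}$ is proper. We claim that every $y\ne0$ has a neighbourhood $O$ and a smooth map $\varphi:O\to\Delta_k$ such that $\varphi(z_k(t))=\theta_k(t)$ whenever $z_k(t)\in O$.

If $y$ is off the curve or is a multiple point, take $O$ small and $\varphi=\theta_k^\circ$. Otherwise, $y=z_k(t_*)$ for a unique $t_*$. Choose an open interval $I\ni t_*$ and a row $p$ with $p\dot z_k\ge1$ on $I$. Choose $O$ so small that $z_k^{-1}(O)\subset I$ and $pO\subset pz_k(I)$, and set
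$$\varphi(y')=\theta_k\big((pz_k|_I)^{-1}(py')\big).$$
This map is smooth even across a grid point. Indeed, the inverse is smooth up to that point from each side, and all derivatives of $\theta_k$ vanish there. The claim follows.

Since $\Delta_k$ is convex, a partition of unity gives a smooth $\hat h:\mathbb R^{q_k}\setminus\{0\}\to\Delta_k$ with $\hat h(z_k(t))=\theta_k(t)$ for all $t$. Take a smooth $\psi\ge0$, compactly supported away from $0$, with $\sum_{m\in\mathbb Z}\psi(\rho^my)=1$ for $y\ne0$. Then
$$\tilde h(y)=\sum_{m\in\mathbb Z}\psi(\rho^my)\,\hat h(\rho^my)$$
has the same values on the curve and satisfies $\tilde h(\rho y)=\tilde h(y)$. Finally, put $h_k=\chi\tilde h+(1-\chi)\theta_k^\circ$, where the cutoff $\chi$ vanishes near $0$ and equals $1$ for $|y|\ge1$. By the scaling property, all derivatives of $h_k$ are bounded.

The function $x$ solves (3) as long as all $|z_k(t)|\ge1$. This holds on a right half-line if $\rho>1$ and on a left half-line if $\rho<1$. In both cases, for every $N$, a solution of (3) is multiplied by $\rho^N$ in time $NT$. Hence $\Lambda_h\ge T^{-1}\ln\rho>\gamma$. If $\gamma\ge0$, then $\rho>1$, and a time shift of $x$ is the required divergent solution. ∎

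For robust stability, both assumptions can be removed.

***Corollary 1***: Let $q_k\ge3$ for all $k$. For any interconnection graph and any controllers (2), the closed loop is robustly shape-independently stable if and only if $\Lambda<0$.

**Proof**: Sufficiency follows from the continuity of $\Lambda$. Conversely, let $\mathcal N$ be an open neighbourhood as in Definition 1.

Every plant of $\mathcal N$ satisfies Assumption 2. Otherwise, add $\epsilon I$ to all its matrices $A_{ijs}$, with $\epsilon>0$ so small that it stays in $\mathcal N$. Some matrix $(1-a)\mathcal A_\sigma(\theta)+a\mathcal A_{\sigma'}(\theta)$ then has the eigenvalue $\epsilon$. By the Lie product formula, $e^{(1-a)\mathcal A_\sigma(\theta)/N}e^{a\mathcal A_{\sigma'}(\theta)/N}$ has spectral radius above $1$ for large $N$. Constant memberships and periodic switching then give an unbounded solution, which is excluded.

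Suppose now that $\Lambda\ge0$. The same shift gives a plant of $\mathcal N$ with $\Lambda>0$. By continuity and Lemma 3(c), we may also suppose that each strongly connected component, taken alone, satisfies Assumption 1.

Ordering the components makes all the $\mathcal A_\sigma(\theta)$ block triangular. Hence each component satisfies Assumption 2, and by Lemma 1 one of them has a positive exponent. Since the premises are local, Theorem 1 provides a divergent solution of this component.

Give all other subsystems constant memberships and zero initial states. Those upstream of the component remain at zero, so the divergent solution persists in the whole network. This contradicts the choice of $\mathcal N$. ∎

*Remark 1*: Strict LMIs remain feasible under small changes of the plant. Thus, when all $q_k\ge3$, any strict LMI test of global stability that is valid for all smooth memberships implies $\Lambda<0$. This holds whatever Lyapunov function or multiplier the test uses. By [4], there is then a common Lyapunov function that depends on neither the modes nor the memberships. To certify more, one needs further information on the memberships, such as the derivative bounds of [1].

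## IV. NUMERICAL EXAMPLE

This section shows that Corollary 1 fails for two premise variables. All computations are exact. Consider the following system with a scalar gain $g$:

$$\begin{aligned}
\dot\eta_1&=-g\eta_2-\eta_1+\eta_3-2\eta_4+\eta_6, &\qquad \dot\eta_2&=g\eta_1-2\eta_2+\eta_3+2\eta_4-\eta_5,\\
\dot\eta_3&=\eta_1-\eta_2-\eta_3, & \dot\eta_4&=\eta_1+\eta_2-\eta_4,\\
\dot\eta_5&=\eta_2-3\eta_6, & \dot\eta_6&=-\eta_1+3\eta_5.
\end{aligned} \tag{13}$$

Split it into three planar subsystems by the invertible change of coordinates

$$x_1=\begin{bmatrix}\eta_1-2\eta_3-\eta_4\\ 2\eta_2+2\eta_3+\eta_6\end{bmatrix},\qquad x_2=\begin{bmatrix}\eta_3\\ \eta_4\end{bmatrix},\qquad x_3=\begin{bmatrix}\eta_5\\ \eta_6\end{bmatrix}. \tag{14}$$

The gain appears, affinely, only in the equation of $x_1$, which we write $\dot x_1=f(\eta,g)$. Fix $\kappa\ge1$. Take the complete graph, zero controller gains, and each local state as premise vector.

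**Subsystem 1** has one mode and two rules, corresponding to $g=\pm\kappa$. Thus $g=\kappa\,(h_{111}(x_1)-h_{112}(x_1))$.

**Subsystems 2 and 3** have any fixed numbers of modes and rules, all with the nominal matrices given by (13) and (14).

***Theorem 2***: For every $\kappa\ge1$, there are a neighbourhood $\mathcal N$ of this plant and constants $c,c'>0$ with the following properties.

(a) For all plants in $\mathcal N$, all continuous memberships and all switching laws, every solution of (3) satisfies $|x(t)|\le ce^{-c't}|x(0)|$.

(b) On a nonempty open subset of $\mathcal N$, one has $\Lambda>0$. On this subset, the relaxation already diverges exponentially for $g(t)=\cos2t$.

**Proof**: The proof has three parts.

***Part 1** (Lossless trajectories)*: Let $V=\eta_1^2+\eta_2^2+\eta_3^2+2\eta_4^2+\eta_5^2+\eta_6^2$. Along (13), for every bounded measurable $g$,
$$\dot V=-2(\eta_1-\eta_3)^2-4(\eta_2-\eta_4)^2.$$

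Suppose that $V$ is a positive constant on an interval. Then $\eta_3=\eta_1$ and $\eta_4=\eta_2$. The first four equations of (13) give, almost everywhere,
$$\dot\eta_1=-\eta_2,\qquad\dot\eta_2=\eta_1,\qquad\eta_5=g\eta_1,\qquad\eta_6=(1+g)\eta_2.$$
In particular $(\eta_1,\eta_2)\ne0$. After a time shift and a positive scaling, $\eta_1+\mathrm i\eta_2=e^{\mathrm it}$.

Put $Y=\eta_5+\mathrm i\eta_6=ge^{\mathrm it}+\mathrm i\sin t$. The last two equations of (13) read $\dot Y=3\mathrm iY-\mathrm ie^{\mathrm it}$, so $Y=\frac12e^{\mathrm it}+be^{3\mathrm it}$ for some $b\in\mathbb C$. Therefore $g=\frac12e^{-2\mathrm it}+be^{2\mathrm it}$, which is real on an interval only if $b=\frac12$. Up to scaling and time shift, the only trajectory with constant positive $V$ is thus

$$\eta^*(t)=(\cos t,\ \sin t,\ \cos t,\ \sin t,\ \cos t\cos2t,\ \cos t\sin2t),\qquad g^*(t)=\cos2t. \tag{15}$$

Substitution confirms that (15) solves (13). Note that $\eta^*(t+\pi)=-\eta^*(t)$.

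***Part 2** (A crossing with the wrong sign)*: The states $\eta^*(0)=(1,0,1,0,1,0)$ and $\eta^*(\pi/2)=(0,1,0,1,0,0)$ have the same premise vector $x_1=(-1,2)^T$. For gains $g$ and $g'$ at these two states,

$$\det\big[f(\eta^*(0),g),\ f(\eta^*(\tfrac\pi2),g')\big]=\det\begin{bmatrix}-1&-g'\\2g+2&-2\end{bmatrix}=2+2g'(1+g). \tag{16}$$

Along (15), we have $g=1$ and $g'=-1$, so this determinant is $-2$. A membership function of $x_1$ forces $g=g'$, and the determinant is then $2(1+g+g^2)\ge3/2$.

***Part 3** (Uniform decay)*: We claim that, for some neighbourhood $\mathcal N$ and some $\varepsilon>0$, all the solutions considered in (a) satisfy
$$V(\eta(2\pi))\le(1-\varepsilon)V(\eta(0)).$$
Statement (a) then follows by iteration and Gronwall's inequality.

Suppose that the claim is false. Then there are plants tending to the nominal one, with memberships, switching laws and solutions $\eta^N$ such that $V(\eta^N(2\pi))>(1-1/N)V(\eta^N(0))$. A rescaled solution is a solution for rescaled memberships, so we may take $V(\eta^N(0))=1$.

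Along a subsequence, $\eta^N\to\eta$ uniformly on $[0,2\pi]$, and the gains $g^N(t)\in[-\kappa,\kappa]$ converge in the weak-star topology of $L^\infty$. The limit solves (13) with $V\equiv1$. By Part 1, $\eta(t)=a\,\eta^*(t-t_*)$ for some $a\ne0$ and $t_*\in(0,\pi]$.

Define $G(t,t')=x_1(t)-x_1(t')$ for the limit, and define $G^N$ likewise for $\eta^N$. By (16), $G$ has a zero at $(t_*,t_*+\pi/2)$ with Jacobian determinant $2a^2>0$. Choose a closed disc $D\subset(0,2\pi)^2$ centred there and containing no other zero. By Part 2, we can take it so small that
$$\det[f(\eta(t),g),\ f(\eta(t'),g)]\ge a^2\qquad\text{for all }(t,t')\in D,\ |g|\le\kappa. \tag{17}$$
The Brouwer degree of $G$ on $D$ at $0$ is $+1$. By uniform convergence, the same holds for $G^N$ when $N$ is large.

On the other hand, $G^N$ is $C^1$, because subsystem 1 has a single mode and continuous memberships. At each zero of $G^N$, the two premise vectors coincide, so $g^N(t)=g^N(t')$. For large $N$, (17) and the convergence of the plants then show that the Jacobian determinant $-\det[\dot x_1^N(t),\dot x_1^N(t')]$ is negative at every zero in $D$. The degree is therefore at most $0$. This contradiction proves (a).

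For (b), add $\epsilon I$ to all the nominal $A_{ijs}$, with $\epsilon>0$ small. The new plant lies in the interior of $\mathcal N$. For $g=\cos2t$, with constant modes and weights in the other subsystems, its relaxation has the solution $e^{\epsilon t}\eta^*(t)$. Hence $\mathrm r(\Phi(2\pi,0))>1$ for this signal, and the inequality persists for nearby plants. ∎

*Remark 2*: The plants in (b) tolerate every continuous static gain $g(x_1)\in[-\kappa,\kappa]$, but not all time-varying gains in $[-1,1]$. Since $\kappa$ is arbitrary, the ratio of the two margins is unbounded.

*Remark 3*: In (16), the weights act directly on the velocity of the premise vector. Theorem 1(ii) shows that, under Assumptions 1 and 2 and with all $q_k\ge2$, no gap exists without such an action.

## V. CONCLUSION

This study has examined what the locality of the premise variables contributes, by itself, to the stability of large scale switched T-S systems. With at least three independent linear premise variables in every mode, robust stability for all membership shapes is equivalent to exponential stability of the time-varying relaxation. With two, the sign of a self-crossing can exclude every destabilizing trajectory on an open set of plants.

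The necessity results use general multivariable memberships and do not cover products of one-variable fuzzy sets. Two questions are left open: the extension to the $H_\infty$ levels of [1], and the conversion of the crossing argument into a computable design condition for planar subsystems.

## REFERENCES

[1] D. Jabri, D. E. C. Belkhiat, K. Guelton, N. Manamanni, "Decentralized static output feedback controller design for large scale switched T-S systems," arXiv:1902.06445, 2019.

[2] K. Tanaka, T. Hori, H. O. Wang, "A multiple Lyapunov function approach to stabilization of fuzzy control systems," *IEEE Trans. Fuzzy Systems*, vol. 11, 2003.

[3] D. Lee, D. W. Kim, "On the local quadratic stability of T-S fuzzy systems in the vicinity of the origin," arXiv:2309.06841, 2023.

[4] A. P. Molchanov, Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Systems & Control Letters*, vol. 13, 1989.

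[5] V. M. Popov, "Absolute stability of nonlinear systems of automatic control," *Automation and Remote Control*, vol. 22, 1961.

[6] B.-J. Rhee, S. Won, "A new fuzzy Lyapunov function approach for a Takagi-Sugeno fuzzy control system design," *Fuzzy Sets and Systems*, vol. 157, 2006.

[7] A. Sala, C. Ariño, "Asymptotically necessary and sufficient conditions for stability and performance in fuzzy control: Applications of Polya's theorem," *Fuzzy Sets and Systems*, vol. 158, 2007.

[8] R. Márquez, T. M. Guerra, M. Bernal, A. Kruszewski, "Asymptotically necessary and sufficient conditions for Takagi-Sugeno models using generalized non-quadratic parameter-dependent controller design," *Fuzzy Sets and Systems*, vol. 306, 2017.

[9] D. Hinrichsen, A. J. Pritchard, *Mathematical Systems Theory I*, Springer, 2005.

[10] S. Cyrus, L. Lessard, "Unified necessary and sufficient conditions for the robust stability of interconnected sector-bounded systems," arXiv:1809.08742, 2018.

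[11] N. E. Barabanov, "On the Kalman problem," *Siberian Mathematical Journal*, vol. 29, 1988.

[12] E. D. Sontag, "Universal nonsingular controls," *Systems & Control Letters*, vol. 19, 1992.

[13] V. Jurdjevic, J. P. Quinn, "Controllability and stability," *J. Differential Equations*, vol. 28, 1978.

[14] M. W. Hirsch, *Differential Topology*, Springer, 1976.

[15] J. Mallet-Paret, H. L. Smith, "The Poincaré-Bendixson theorem for monotone cyclic feedback systems," *J. Dynamics and Differential Equations*, vol. 2, 1990.

[16] J. Bochi, I. D. Morris, "A Poincaré-Bendixson theorem for Bebutov shifts and applications to switched systems," arXiv:2601.05863, 2026.

[17] M. A. Berger, Y. Wang, "Bounded semigroups of matrices," *Linear Algebra and its Applications*, vol. 166, 1992.

[18] C.-T. Lin, "Structural controllability," *IEEE Trans. Automatic Control*, vol. 19, 1974.
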